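\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm{sto}}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{adv}}}
\newcommand{\lmoss}{\textsc{Load-Moss}}
\newcommand{\lexp}{\textsc{Load-Exp3}}

\title{Ballooning and Expiring Arms:\\ Minimax Regret for Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ballooning multi-armed bandit, arms arrive over time and regret is measured against the best available arm. Ghalme et al.\ asked what regret is achievable under arbitrary arrivals and with an unknown horizon. We determine the minimax regret of every individual schedule of arrivals, and we also allow arms to expire. For stochastic rewards, it equals an explicit load-balancing quantity $\Psi$ up to universal constants. One algorithm attains it on all schedules, knowing neither the schedule nor the horizon. Up to a logarithmic factor, the same formula holds for every sleeping bandit schedule. For rewards chosen by an adaptive adversary, with regret measured against the best ranking of the arms, the minimax regret equals a second explicit quantity $\Phi$ up to logarithmic factors. An efficient algorithm attains it when each arm announces its expiry time on arrival. If arms never expire, or expire in order of arrival, no announcement is needed and the two minimax regrets agree up to a logarithm. For $k$ such arms and $T$ rounds, this improves the known adversarial bound from $\widetilde O(k\sqrt T)$ to $\widetilde O(\sqrt{kT})$. In contrast, short lifetimes nested inside long ones can force regret $\widetilde\Omega(k\sqrt T)$ even when the whole schedule is known.
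\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a learner pulls one of $k$ arms in each of $T$ rounds and sees only the reward of that arm. A basic result is that, for $T\ge k$, the minimax regret is of order $\sqrt{kT}$ whether the rewards are stochastic or adversarial \cite{ACFS02,AB10}. This assumes that all arms are always available. Ghalme, Dhamal, Jain, Gujar and Narahari \cite{GDJ21} introduced \emph{ballooning} bandits (BL-MAB), in which the set of arms grows. They showed that one arrival per round can force linear regret, and obtained sub-linear regret when the best arm is likely to arrive early. They left open a general result for arbitrary arrivals, guarantees specific to the arrival pattern, and the case of an unknown horizon.

To see why $k$ and $T$ no longer describe the problem, suppose that two arms are present from the start and $k-2$ others arrive together. If they arrive in round two, the regret is of order $\sqrt{kT}$. If they arrive in the last round, it is of order $\sqrt T$. For a gradual stream of arrivals, each arm should be explored at its own rate, and the right rate appears to depend on arrivals that have not yet happened. With adversarial rewards there is a further difficulty: the benchmark may change arms at every arrival or departure, so algorithms for tracking the best arm guarantee only $\widetilde O(k\sqrt T)$.

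In this paper, we find what replaces $\sqrt{kT}$ for each schedule, under both kinds of rewards.

\subsection{Motivation}

The applications in \cite{GDJ21} are question-and-answer forums and review sites. Posts on these platforms arrive in irregular bursts, and the platform does not know how long a page will attract visitors. Related content, such as news items, job postings and advertisements, also expires \cite{CKRU08}, and its appeal may change while it is on display. One would like a single algorithm that is as good, on the schedule that actually occurs, as the best algorithm designed for that schedule.

Existing results do not provide this. The sleeping bandit algorithms of Kleinberg, Niculescu-Mizil and Sharma \cite{KNS10} apply to every schedule. They have regret $O(\sqrt{kT\log T})$ for stochastic rewards and $O(k\sqrt{T\log k})$ for adversarial rewards, but the nearly matching lower bounds concern only worst-case schedules. For stochastic arriving arms, Zheng, Xu and Yang \cite{ZXY26} recently obtained arrival-dependent upper bounds under regularity conditions on the gaps, with lower bounds in representative regimes. Their gap-free bounds are $O(\sqrt{kT\log k})$, and $O(\sqrt{kT\log T})$ when the horizon is unknown.

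\subsection{Our Contributions}

Suppose that each arm is available during one interval of rounds. Let $\Rs$ and $\Ra$ be the stochastic and adversarial minimax regrets of this schedule. With $\Psi$ and $\Phi$ as in Section~\ref{sec:model} and $L=1+\lfloor\log_2T\rfloor$, we prove
\[
2^{-18}\,\Psi\ \le\ \Rs\ \le\ 20\,\Psi,
\qquad\qquad
2^{-21}\,\frac{\Phi}{L^2}\ \le\ \Ra\ \le\ 33\,\Phi\log(kT).
\]
The constants are not optimized. In more detail:
\begin{itemize}
\item The stochastic lower bound holds even if the learner knows the schedule (Theorem~\ref{thm:stolow}). The algorithm \lmoss\ matches it without any input (Theorem~\ref{thm:stoup}). If arms may leave and return arbitrarily, \lmoss\ is within $O(\log k)$ of optimal on every schedule.
\item For BL-MAB, $\Psi=\sum_t\min\{1,\sqrt{\rho_t}\}$, where $\rho_t$ is the slope of the greatest convex minorant of the arrival curve (Observation~\ref{obs:convex}). This answers the three questions of \cite{GDJ21} above for worst-case qualities.
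\item The adversarial bounds (Theorems~\ref{thm:advlow} and~\ref{thm:advup}) determine, up to logarithms, how much adversarial rewards cost on each schedule. The ratio $\Phi/\Psi$ can be of order $\sqrt k$ (Observation~\ref{obs:nested}).
\item If arms never leave, or leave in order of arrival, an efficient algorithm with no knowledge of the future has adversarial regret $O(\Psi\log(kT))$, and $\Psi\le\sqrt{kT}$ (Theorem~\ref{thm:fifo}). For other departure orders, announcements can reduce the regret polynomially (Observation~\ref{obs:announce}).
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:lower} proves the lower bounds. After the preliminaries in Section~\ref{sec:prelim}, Sections~\ref{sec:moss} and~\ref{sec:exp} present and analyze the two algorithms. Section~\ref{sec:ext} treats unannounced departures. We close with related work (Section~\ref{sec:related}) and open problems (Section~\ref{sec:disc}).

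\section{The Model}\label{sec:model}

A \emph{schedule} is a sequence $K(1),\dots,K(T)$ of sets of available arms with union $[k]=\{1,\dots,k\}$. It is fixed before play begins. Arms are numbered in order of arrival. We assume that every round offers a choice, that is, $|K(t)|\ge2$. The \emph{lifetime} of arm $i$ is $J_i=\{t:i\in K(t)\}$. In an \emph{interval schedule}, every $J_i$ is an interval of integers $[a_i,d_i]$. BL-MAB is the case $d_i=T$ for all $i$; we allow several arrivals in one round. In round $t$, the learner sees $K(t)$, pulls $i_t\in K(t)$, and observes its reward.

\medskip\noindent\textbf{Stochastic rewards.} The rewards of arm $i$ are i.i.d.\ in $[0,1]$ with mean $q_i$, its \emph{quality}, and are independent across arms. With $i_t^\star\in\arg\max_{i\in K(t)}q_i$, the regret is $\E\sum_t(q_{i_t^\star}-q_{i_t})$.

\medskip\noindent\textbf{Adversarial rewards.} Before each pull, an adversary chooses rewards $r_{t,i}\in[0,1]$. It may randomize and may use the history of earlier rounds. A \emph{ranking} $\sigma$ is a total order on $[k]$, and its \emph{leader} $\sigma(t)$ is the highest ranked arm in $K(t)$. Following \cite{KNS10}, the regret is
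\[
\E\Big[\max_\sigma\sum_{t=1}^T\big(r_{t,\sigma(t)}-r_{t,i_t}\big)\Big].
\]

For a given schedule, $\Rs$ and $\Ra$ denote the smallest worst-case regrets over all algorithms, including those that know the schedule. Ranking the arms by quality shows that $\Ra\ge\Rs$.

\begin{definition}
An \emph{allocation} of a set $S$ of rounds consists of numbers $x_{t,i}\ge0$, for $t\in S$ and $i\in K(t)$, with $\sum_ix_{t,i}=1$ for each $t$. The \emph{load} of arm $i$ is $n_i=\sum_tx_{t,i}$. With $\phi(n)=\min\{n,\sqrt n\}$, let
\[
\Psi(S)=\max_{\text{allocations of }S}\ \sum_i\phi(n_i),\qquad\Psi=\Psi([T]).
\]
\end{definition}

By Cauchy--Schwarz, $\Psi\le\min\{T,\sqrt{kT}\}$, with equality when all arms are always available. An allocation is \emph{balanced} if $x_{t,i}>0$ implies $n_i=\min_{j\in K(t)}n_j$. The next fact is standard in load balancing \cite{Haj90}; Appendix~\ref{app} has the proof.

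\begin{claim}\label{clm:balanced}
A balanced allocation of $[T]$ exists. Every balanced allocation has positive loads and attains $\Psi$.
\end{claim}

\begin{definition}\label{def:phi}
Consider an interval schedule. The \emph{scale} of arm $i$ is $h_i=\lfloor\log_2|J_i|\rfloor$, and the scale of round $t$ is $\min_{i\in K(t)}h_i$. The \emph{block} of scale $h$ and index $b\ge1$ is $\{(b-1)2^h+1,\dots,b2^h\}$. A \emph{cell} of scale $h$ is the set of rounds of scale $h$ in one block of scale $h$, if this set is nonempty. The cells partition $[T]$, and we let
\[
\Phi=\sum_{\text{cells }C}\Psi(C).
\]
\end{definition}

In words, $\Phi$ is the cost of learning from scratch in every cell, and the length of a cell is set by the shortest lifetime among the available arms.

\section{Lower Bounds on Regret}\label{sec:lower}

Both proofs use the usual change of measure \cite{ACFS02}. We need Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\mathrm{kl}(\frac12,\frac12\pm\varepsilon)\le4\varepsilon^2$ for Bernoulli distributions with $\varepsilon\le\frac14$.

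\subsection{Stochastic Rewards}

\begin{theorem}\label{thm:stolow}
Every interval schedule satisfies $\Rs\ge2^{-18}\Psi$. Every schedule satisfies $\Rs\ge2^{-16}\Psi/\log(1+k)$.
\end{theorem}

\begin{proof}
We group the arms by load and choose a probability of perturbing each arm, so that many rounds contain exactly one perturbed arm from their lightest group. We then show that the learner cannot identify these perturbations. Put $M=6$ for an interval schedule and $M=2\log(1+k)$ for the general statement. It suffices to prove $\Rs\ge2^{-15}\Psi/M$.

\medskip\noindent\textbf{Step 1: Groups.} Fix a balanced allocation. Let $V_0=\{i:n_i<4\}$ and $V_h=\{i:4^h\le n_i<4^{h+1}\}$ for $h\ge1$. Let $S_h$ be the set of rounds whose least loaded available arms lie in $V_h$. Write $D_h=|S_h|$ and $D_{\le h}=D_0+\dots+D_h$. By balance, rounds in $S_h$ are allocated only to $V_h$, and $V_h$ receives load only from $S_h$. Hence
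\begin{equation}\label{eq:groups}
\sum_{i\in V_h}n_i=D_h,\qquad\Psi\le\Gamma:=\sum_{h\ge0}2^{-h}D_h .
\end{equation}
Also, arms of $V_h$ are available only in $S_0\cup\dots\cup S_h$, so together they are pulled at most $D_{\le h}$ times.

\medskip\noindent\textbf{Step 2: Perturbation probabilities.}

\begin{claim}\label{clm:weights}
For each $h$, there are $S'_h\subseteq S_h$ and numbers $z_i\in[0,1]$, $i\in V_h$, with the following property. If $m_i=|J_i\cap S'_h|$ and $Z_t=\sum_{i\in V_h\cap K(t)}z_i$, then
\[
z_im_i\le n_i,\qquad\sum_{t\in S'_h}Z_t\ge\frac{D_h}4,\qquad\sum_{t\in S'_h}Z_t^2\le M\sum_{t\in S'_h}Z_t .
\]
\end{claim}

\begin{proof}
Assume $D_h>0$, and note that $\sum_{t\in S_h'}Z_t=\sum_iz_im_i$. All sums over arms in this proof range over $V_h$.

\emph{Case 1 (interval schedules).} Take $S_h'=S_h$ and $z_i=n_i/m_i\le1$. The first two properties follow from \eqref{eq:groups}. Let $B_i$ be the set of arms $j$ that have $m_j\le m_i$ and share a round of $S_h$ with $i$. All their load comes from at most $3m_i$ consecutive elements of $S_h$, so $\sum_{j\in B_i}n_j\le3m_i$. Therefore
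\[
\sum_{t\in S_h}Z_t^2=\sum_{i,j}z_iz_j|J_i\cap J_j\cap S_h|\le2\sum_iz_i\sum_{j\in B_i}z_jm_j\le6\sum_iz_im_i .
\]

\emph{Case 2 (arbitrary schedules).} Choose $S'_h$ to minimize
\[
F(S)=\sum_in_i\log\Big(1+\frac{|J_i\cap S|}{n_i}\Big)+M\,|S_h\setminus S|
\]
over $S\subseteq S_h$, and take $z_i=n_i/(n_i+m_i)$. Then $z_im_i\le n_i$. Removing a round $t$ from $S'_h$ lowers the first term of $F$ by at least $Z_t$ and raises the second by $M$. Thus $Z_t\le M$ on $S'_h$, which gives the third property. By Jensen's inequality, $F(S_h')\le F(S_h)\le D_h\log(1+k)=MD_h/2$, so $|S'_h|\ge D_h/2$. Finally,
\[
z_im_i\ge\tfrac12\min\{n_i,m_i\}\ge\tfrac12\sum_{t\in S'_h\cap J_i}x_{t,i},
\]
and summing over $i$ gives the second property.
\end{proof}

\noindent\textbf{Step 3: The random instance.} Let $\varepsilon=2^{-8}$, $\varepsilon_h=2^{-h}\varepsilon$ and $\pi_i=z_i/(4M)$. Independently for each arm, let $\xi_i$ equal $+1$ or $-1$ with probability $\pi_i$ each, and $0$ otherwise. Give $i\in V_h$ Bernoulli rewards with quality $\frac12+\varepsilon_h\xi_i$.

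Fix an algorithm, and let $N_i$ be its total number of pulls of $i$. Let $\PP_i^+,\PP_i^-,\PP_i^0$ be the joint laws of the history and $(\xi_j)_{j\ne i}$ for the three values of $\xi_i$. Since $\PP(\xi_i=0)\ge\frac12$, we have $\E_i^0N_i\le2\E N_i$. The chain rule and Pinsker's inequality give, for $i\in V_h$,
\[
\mathrm{TV}(\PP_i^0,\PP_i^\pm)\le\tau_i:=2\varepsilon_h\sqrt{\E N_i}.
\]

For $t\in S'_h$ and $i\in V_h\cap K(t)$, let $E_{t,i}$ be the event that $\xi_j=0$ for all other $j\in V_h\cap K(t)$. Then $\PP(E_{t,i})\ge1-Z_t/(2M)$. The remaining arms of $K(t)$ belong to groups with index above $h$. So on $E_{t,i}$, every available arm other than $i$ has quality within $\varepsilon_h/2$ of $\frac12$, and there is at least one such arm. On this event, the learner loses at least $\varepsilon_h/2$ if $\xi_i=1$ and $i_t\ne i$, or if $\xi_i=-1$ and $i_t=i$. These situations are disjoint for different $i$. The expected regret in round $t$ is therefore at least
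\[
\frac{\varepsilon_h}2\sum_{i\in V_h\cap K(t)}\pi_i\Big(\PP_i^+(E_{t,i},\,i_t\ne i)+\PP_i^-(E_{t,i},\,i_t=i)\Big)
\ge\frac{\varepsilon_h}{8M}\sum_{i\in V_h\cap K(t)}z_i\Big(1-\frac{Z_t}{2M}-2\tau_i\Big).
\]
By Cauchy--Schwarz and Step 1,
\[
\sum_{i\in V_h}n_i\tau_i\le2\varepsilon_h\sqrt{4^{h+1}D_h\cdot D_{\le h}}\le4\varepsilon D_{\le h}.
\]
Claim~\ref{clm:weights} now shows that the expected regret on $S'_h$ is at least $\frac{\varepsilon_h}{8M}(D_h/8-8\varepsilon D_{\le h})$. Regret is nonnegative in every round, and $\sum_h2^{-h}D_{\le h}=2\Gamma$. Hence the regret, averaged over the instance, is at least
\[
\frac{\varepsilon}{8M}\Big(\frac18-16\varepsilon\Big)\Gamma=\frac{2^{-15}\Gamma}{M}\ge\frac{2^{-15}\Psi}M.\qedhere
\]
\end{proof}

\subsection{Adversarial Rewards}

A ranking can place a short-lived arm above a long-lived arm exactly when the latter is about to perform badly. It then profits from the good periods of the long-lived arm and avoids the bad ones. The next proof uses this to make the learner pay for the long-lived arms again in every cell.

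\begin{theorem}\label{thm:advlow}
Every interval schedule satisfies $\Ra\ge2^{-21}\Phi/L^2$, where $L=1+\lfloor\log_2T\rfloor$.
\end{theorem}

\begin{proof}
If $\Phi\le6L\Psi$, the result follows from Theorem~\ref{thm:stolow}. Assume $\Phi>6L\Psi$.

\medskip\noindent\textbf{Step 1: Selecting cells and arms.} Take an optimal allocation of each cell $C$, with loads $n_{C,i}$. Consider the pairs $(C,i)$ in which $i$ is available somewhere in $C$. Call such a pair \emph{inner} if $h_i$ exceeds the scale of $C$ and the block of $C$ lies inside $J_i$.

For each scale $h$, an arm $i$ forms at most three non-inner pairs with cells of scale $h$. Indeed, if $h_i=h$, then $J_i$ meets at most three blocks of scale $h$. If $h_i>h$, it meets at most two without containing them. The allocations of the cells together form an allocation of $[T]$, so the non-inner pairs contribute at most $3L\sum_i\phi(\sum_Cn_{C,i})\le3L\Psi$ to $\Phi$. The inner pairs therefore contribute at least $\Phi/2$.

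For an inner pair, let $Q$ be the largest block that contains the block of $C$ and lies inside $J_i$. It is the left or right half of a block of the next scale, its \emph{parent}. The \emph{type} of the pair consists of the scale of $C$, the index of the block of $C$ modulo $3$, the scale of $Q$, and the side of $Q$ in its parent. There are at most $6L^2$ types. Fix a type with the largest contribution, and let $h$ be its cell scale.

Call the blocks with the scale and side prescribed for $Q$ \emph{windows}. The \emph{pool} of a window $Q$ is
\[
P_Q=\{i:\ h_i>h,\ Q\subseteq J_i,\ \text{the parent of $Q$ is not contained in }J_i\}.
\]
Discard the windows with empty pools. Call a cell $C$ \emph{selected} if it has scale $h$, has the prescribed index modulo $3$, and lies in a window, which we denote by $Q(C)$. By Cauchy--Schwarz within each cell,
\begin{equation}\label{eq:selected}
\sum_{C\text{ selected}}\min\Big\{|C|,\sqrt{|P_{Q(C)}|\,|C|}\Big\}\ge\frac{\Phi}{12L^2}.
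\end{equation}

\noindent\textbf{Step 2: A family of rankings.} Let $C$ be selected. Each of its rounds has an available arm of scale $h$. The lifetime of such an arm has length at least $2^h$, so it covers a prefix or a suffix of $C$. The longest such prefix and suffix together cover $C$. Hence some arm $b_C$ of scale $h$ is available on a set $C'\subseteq C$ with $|C'|\ge|C|/2$. Its lifetime is shorter than $2^{h+1}$, so it is available in no other selected cell. It also belongs to no pool.

Choose any arm $j_Q\in P_Q$ for each window. If the windows are right halves, then $j_Q$ is unavailable in all earlier windows. In this case, order the chosen arms from the last window to the first. If the windows are left halves, then $j_Q$ is unavailable in all later windows, and we use the opposite order. Either way, the chosen arms are distinct, and throughout $Q$ the first available chosen arm is $j_Q$.

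Now rank any subset of the arms $b_C$ at the top, then the arms $j_Q$ in this order, and then all other arms. On $C'$, the leader is $b_C$ if $b_C$ is in the subset, and $j_{Q(C)}$ otherwise.

\medskip\noindent\textbf{Step 3: The adversary.} All rewards equal $\frac12$, except those of the arms in $P_{Q(C)}$ during $C'$, for selected $C$. Fix such a cell and write
\[
D=|C'|,\qquad m=|P_{Q(C)}|,\qquad n_0=\lceil4D/m\rceil,\qquad\varepsilon=\tfrac1{100}\min\{1,\sqrt{m/D}\}.
\]
Draw independent uniform signs $\xi_{C,j}$ for $j\in P_{Q(C)}$. During $C'$, arm $j$ has independent Bernoulli rewards of mean $\frac12+\varepsilon\xi_{C,j}$ until it has been pulled $n_0$ times in $C'$. After that it is \emph{frozen}, and its reward is $\frac12$ for the rest of $C'$. At most $D/n_0\le m/4$ arms are frozen.

The best ranking does at least as well as the following random one. Draw each $j_Q$ uniformly from $P_Q$, independently of the game, and put $b_C$ at the top exactly when $\xi_{C,j_{Q(C)}}=-1$. With probability at least $\frac12-\frac14$, the arm $j_{Q(C)}$ has a positive sign and is never frozen in $C'$. So the expected reward of this ranking on $C'$ is at least $D/2+\varepsilon D/4$.

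The learner's expected reward on $C'$ is
\[
\frac D2+\varepsilon\sum_{j\in P_{Q(C)}}\ \sum_{n=0}^{n_0-1}\E\big[\xi_{C,j}\one\{j\text{ is pulled at least $n+1$ times in }C'\}\big].
\]
We may generate the rewards observed from $j$ before it freezes as successive entries of one sequence, i.i.d.\ given $\xi_{C,j}$. The event in the indicator is determined by the first $n$ entries and by randomness independent of this sequence and its sign. Comparing each sign with fair coins, Pinsker's inequality bounds the expectation by $\varepsilon\sqrt{2n}$. Since $n_0-1\le4D/m$, the learner's expected reward is at most
\[
\frac D2+\varepsilon^2m(n_0-1)\sqrt{2(n_0-1)}\le\frac D2+4\varepsilon^2D\sqrt{8D/m}\le\frac D2+\frac{\varepsilon D}8 .
\]
The expected difference on $C'$ is thus at least $\varepsilon D/8\ge\frac1{1600}\min\{|C|,\sqrt{m|C|}\}$. Outside the sets $C'$, it is zero. By \eqref{eq:selected}, the regret is at least $\Phi/(19200L^2)$.
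\end{proof}

\section{Preliminaries}\label{sec:prelim}

\subsection{Virtual Counts}

Both algorithms keep a \emph{virtual count} for each arm, initially zero. At the end of each round, one available arm with the smallest count has its count increased by one, with ties broken by index. Let $c_{t,i}$ be the count at the start of round $t$, and let $\bar c_i$ be the final count. These numbers depend only on the schedule, and not on the arms that are pulled.

If the procedure is run on a set $S$ of rounds, the final counts are the loads of an allocation of $S$. Since $\phi(n)=\sqrt n$ for integers $n\ge0$, we get
\begin{equation}\label{eq:counts}
\sum_i\sqrt{\bar c_i}\le\Psi(S),\qquad\sum_i\sum_{n=1}^{\bar c_i}\frac1{\sqrt n}\le2\Psi(S).
\end{equation}

\subsection{The \textsc{Moss} Inequality}

Write $\log_+x=\max\{0,\log x\}$. The following is \cite[Lemma 9.3]{LS20}, rescaled to rewards in $[0,1]$ and with the constant rounded up. A version also appears in \cite{Lat15}.

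\begin{lemma}\label{lem:moss}
Let $\hat q_n$ be the average of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $q$. For all $w\ge1$ and $y>0$,
\[
\PP\Big(\exists n\ge1:\ \hat q_n+\sqrt{\log_+(w/n)/n}\le q-y\Big)\le\frac5{wy^2}.
\]
\end{lemma}

Integrating $\min\{1,5/(wy^2)\}$ over $y>0$ gives
\begin{equation}\label{eq:under}
\E\sup_{n\ge1}\Big(q-\hat q_n-\sqrt{\log_+(w/n)/n}\Big)_+\le\frac5{\sqrt w}.
\end{equation}

\section{The \lmoss\ Algorithm and Regret Analysis}\label{sec:moss}

\subsection{The \lmoss\ Algorithm}

The index of \textsc{Moss} \cite{AB10} contains the ratio $T/k$, which is the load of an arm when all arms are always available. We replace it by $w_{t,i}=1+c_{t,i}$. Let $N_{t,i}$ be the number of pulls of $i$ before round $t$, and let $\hat q_{i,n}$ be the average of its first $n$ rewards.

\begin{quote}
\lmoss. In round $t$, pull an available arm that has never been pulled, if there is one. Otherwise, pull an arm $i\in K(t)$ that maximizes
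\[
U_{t,i}=\hat q_{i,N_{t,i}}+\sqrt{\frac{\log_+(w_{t,i}/N_{t,i})}{N_{t,i}}}.
\]
Then update the virtual counts.
\end{quote}

\subsection{Regret Analysis of \lmoss}

\begin{theorem}\label{thm:stoup}
For every schedule, every horizon and all stochastic rewards, the regret of \lmoss\ is at most $20\Psi$.
\end{theorem}

\begin{proof}
The actual pulls form an allocation of $[T]$ with integer loads, so at most $\Psi$ distinct arms are pulled. First pulls therefore cost at most $\Psi$.

Let $\bar w_i=1+\bar c_i$ and $e_t=\max_{i\in K(t)}w_{t,i}^{-1/2}$. The maximum is attained by the arm whose count increases in round $t$, so $\sum_te_t\le2\Psi$ by \eqref{eq:counts}. In a round that is not a first pull, $U_{t,i_t}\ge U_{t,i_t^\star}$. Hence
\[
q_{i_t^\star}-q_{i_t}\le(q_{i_t^\star}-U_{t,i_t^\star})_++(U_{t,i_t}-q_{i_t}).
\]
Both $i_t^\star$ and $w_{t,i_t^\star}$ are deterministic. By \eqref{eq:under}, the first terms contribute at most $5\sum_te_t\le10\Psi$ in expectation.

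If $i_t=i$ and $N_{t,i}=n$, the second term is at most $e_t+Y_{i,n}$, where
\[
Y_{i,n}=\big(\hat q_{i,n}-q_i-\bar w_i^{-1/2}\big)_++\sqrt{\log_+(\bar w_i/n)/n}.
\]
Each pair $(i,n)$ occurs at most once. By Hoeffding's inequality,
\[
\E\sum_{n\ge1}Y_{i,n}\le\int_{\bar w_i^{-1/2}}^\infty\sum_{n\ge1}e^{-2ny^2}\,dy+\int_0^{\bar w_i}\sqrt{\frac{\log(\bar w_i/x)}x}\,dx
\le\Big(\frac12+\sqrt{2\pi}\Big)\sqrt{\bar w_i}\le3.1\,(1+\sqrt{\bar c_i}).
\]
The event that $i$ is ever pulled is independent of the reward sequence of $i$. So the terms $Y_{i,n}$ contribute at most
\[
3.1\sum_i\PP(i\text{ is pulled})(1+\sqrt{\bar c_i})\le6.2\,\Psi .
\]
The total is at most $(1+10+2+6.2)\Psi\le20\Psi$.
\end{proof}

\subsection{Important Observations}

For a BL-MAB schedule, let $\kappa$ be the largest convex function on $[0,T]$ with $\kappa(0)\le0$ and $\kappa(t)\le|K(t)|$ for $t=1,\dots,T$. Let $\rho_t=\kappa(t)-\kappa(t-1)$.

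\begin{observation}\label{obs:convex}
Every BL-MAB schedule has $\Psi=\sum_{t=1}^T\min\{1,\sqrt{\rho_t}\}$. This sum is therefore its stochastic minimax regret, up to universal constants.
\end{observation}

\begin{proof}
The function $\kappa$ is piecewise linear with positive slopes and $\kappa(0)=0$. It equals the integer $|K(t)|$ at each breakpoint $t$ and at $T$. Let $x_{t,i}$ be the length of $(\kappa(t-1),\kappa(t)]\cap(i-1,i]$ divided by $\rho_t$. This is an allocation, because $\kappa(t)\le|K(t)|$. Each arm is served by a single linear piece, and its load is the reciprocal of that piece's slope. Every arm available in round $t$ is served by the current piece or an earlier one, so its load is at least $1/\rho_t$. The allocation is thus balanced, and Claim~\ref{clm:balanced} gives $\Psi=\sum_t\rho_t\,\phi(1/\rho_t)$.
\end{proof}

\begin{observation}
An infinite BL-MAB schedule admits sub-linear worst-case regret if and only if $|K(t)|=o(t)$. If $|K(t)|=\Theta(t^\alpha)$ with $0\le\alpha\le1$, the optimal regret is $\Theta(T^{(1+\alpha)/2})$.
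\end{observation}

\begin{proof}
We have $\Psi\le\sqrt{|K(T)|T}$. For $t=\lceil T/2\rceil$, spreading the last $t$ rounds evenly over $K(t)$ gives $\Psi\ge\min\{t,\sqrt{t|K(t)|}\}$.
\end{proof}

\section{The \lexp\ Algorithm and Regret Analysis}\label{sec:exp}

We now consider adversarial rewards on an interval schedule. Call a set $S$ of rounds \emph{simple} if every arm that is available somewhere in $S$ is available in the first or the last round of $S$. Nonempty subsets of a simple set are simple, because lifetimes are intervals. Every cell is simple, because the lifetime of each of its arms contains an endpoint of its block.

We first give an algorithm for a simple set. It uses a \emph{departure order}, that is, a total order $\preceq$ on the arms such that $j\preceq i$ implies $d_j\le d_i$. It needs this order only among the currently available arms.

\subsection{The \lexp\ Algorithm}

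The algorithm uses exponential weights, with a separate learning rate $1/W_{t,i}$ for each arm. The rate is high for arms that arrived recently or will leave soon. Few arms are near the end of either order, so the sum of the rates is small. We will see that a ranking cannot switch often to arms with low rates.

Run the virtual counts on $S$. Call a round \emph{idle} if some available arm has count zero. In an idle round, the algorithm pulls any arm and updates only the counts. Renumber the other rounds of $S$ as $1,\dots,D$, and write $\ell_{t,i}=1-r_{t,i}$ and $s_{t,i}=\sqrt{c_{t,i}}\ge1$. Set $K(0)=\emptyset$, and let $\tilde p_{t-1,i}=0$ for $i\notin K(t-1)$.

\begin{quote}
\lexp. In round $t=1,\dots,D$:
\begin{enumerate}
\item For $i\in K(t)$, set
\[
W_{t,i}=\min\Big\{\sum_{j\in K(t),\,j\ge i}s_{t,j},\ \sum_{j\in K(t),\,j\preceq i}s_{t,j}\Big\},\qquad
g_{t,i}=\max\Big\{\tilde p_{t-1,i},\ \frac1{t^2|K(t)|}\Big\}.
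\]
\item Set $p_{t,i}=g_{t,i}\exp(\lambda_t/W_{t,i})$, where $\lambda_t$ is the unique real number with $\sum_ip_{t,i}=1$. Pull $i_t\sim p_t$.
\item For $i\in K(t)$, set
\[
\hat\ell_{t,i}=\frac{\ell_{t,i}\one\{i_t=i\}}{p_{t,i}+1/W_{t,i}},\qquad\tilde p_{t,i}=p_{t,i}\exp(-\hat\ell_{t,i}/W_{t,i}).
\]
\end{enumerate}
\end{quote}

A round requires two lists of partial sums and the root of one monotone function of one variable.

\subsection{Regret Analysis of \lexp}

For a ranking, a \emph{reign} is a maximal run of rounds in $1,\dots,D$ with the same leader. The \emph{entry cost} of a reign is $W_{t,i}$, where $t$ is its first round and $i$ is its leader. The next lemma contains all that we use about the schedule.

\begin{lemma}\label{lem:weights}
Let $S$ be simple.
\begin{enumerate}
\item[(a)] $W_{t,i}\le\Psi(S)$, and $\sum_t\sum_{i\in K(t)}1/W_{t,i}\le4(1+\log k)\Psi(S)$.
\item[(b)] There are $v_t\ge0$ with $\sum_tv_t\le\Psi(S)$ such that $W_{t,i}-W_{t-1,i}\le v_t$ for all $i\in K(t-1)\cap K(t)$.
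\item[(c)] For every ranking, the entry costs of its reigns sum to at most $2\Psi(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from \eqref{eq:counts}. As $i$ ranges over $K(t)$, each of the two sums in $W_{t,i}$ has $1,2,\dots,|K(t)|$ terms. Hence $\sum_i1/W_{t,i}\le2(1+\log k)/\min_{i\in K(t)}s_{t,i}$. The minimum is attained by the arm whose count increases, so $\sum_t1/\min_is_{t,i}\le2\Psi(S)$ by \eqref{eq:counts}.

(b) Let $v_t=\sum_{j\in K(t)}(s_{t,j}-s_{t-1,j})$, where $s_{t-1,j}$ is read as zero for $j\notin K(t-1)$. Every term is nonnegative. Each of the two sums in $W_{t,i}$ grows by at most $v_t$, since departures only decrease it. Each arm arrives once, so $\sum_tv_t\le\sum_j\sqrt{\bar c_j}\le\Psi(S)$.

(c) Consider a reign $[t_1,t_2]$ with leader $i$. We bound its entry cost by charging $\sqrt{\bar c_j}$ to each arm $j$ in one of the two sums defining $W_{t_1,i}$.

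\emph{Case 1 ($t_2=D$ or $i\notin K(t_2+1)$).} Charge the arms $j\in K(t_1)$ with $j\preceq i$. None of them is available in any of the rounds $t_2+1,\dots,D$. So each arm is charged at most once in this case.

\emph{Case 2 ($i\in K(t_2+1)$).} Charge the arms $j\in K(t_1)$ with $j\ge i$. The next leader outranks $i$ and was unavailable in round $t_2$. Since $S$ is simple, it remains available until round $D$. Thus every later leader outranks $i$, and so arrived after round $t_1$. Its index exceeds every index in $K(t_1)$. Later reigns in this case therefore charge no arm of $K(t_1)$.

Each arm is charged at most twice in total, and \eqref{eq:counts} completes the proof.
\end{proof}

\begin{lemma}\label{lem:simple}
On a simple set $S$, against any adversary, \lexp\ satisfies
\[
\E\max_\sigma\sum_{t\in S}(r_{t,\sigma(t)}-r_{t,i_t})\le33\,\Psi(S)\log(kT).
\]
\end{lemma}

\begin{proof}
Each idle round raises one count from zero to one, so there are at most $\Psi(S)$ idle rounds. On the other rounds, we compare both the learner and the rankings with $\sum_t\lambda_t$.

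\medskip\noindent\textbf{Step 1: The learner.} Since $1-e^{-x}\le x$ for all real $x$,
\[
\sum_iW_{t,i}(p_{t,i}-g_{t,i})=\sum_iW_{t,i}\,p_{t,i}\big(1-e^{-\lambda_t/W_{t,i}}\big)\le\lambda_t .
\]
For $i=i_t$, we have $p_{t,i}\hat\ell_{t,i}=\ell_{t,i}-\hat\ell_{t,i}/W_{t,i}\le1$. Using $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, we obtain
\[
\sum_iW_{t,i}(p_{t,i}-\tilde p_{t,i})\ge\ell_{t,i_t}-\frac32\cdot\frac{\hat\ell_{t,i_t}}{W_{t,i_t}}.
\]
Together, these give
\begin{equation}\label{eq:oneround}
\ell_{t,i_t}-\lambda_t\le\frac32\cdot\frac{\hat\ell_{t,i_t}}{W_{t,i_t}}+\sum_{i\in K(t)}W_{t,i}(g_{t,i}-\tilde p_{t,i}).
\end{equation}
The first term on the right has expectation at most $\frac32\sum_i1/W_{t,i}$. For the second, Lemma~\ref{lem:weights} and $\sum_i\tilde p_{t-1,i}\le1$ give
\[
\sum_{i\in K(t)}W_{t,i}\,g_{t,i}\le\sum_{i\in K(t-1)}W_{t-1,i}\,\tilde p_{t-1,i}+v_t+\frac{\Psi(S)}{t^2}.
\]
So the second terms in \eqref{eq:oneround} telescope to at most $3\Psi(S)$, and
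\begin{equation}\label{eq:learner}
\E\sum_t(\ell_{t,i_t}-\lambda_t)\le(9+6\log k)\Psi(S).
\end{equation}

\noindent\textbf{Step 2: One arm on one interval.} The update rule can be written as $\lambda_t-\ell_{t,i}=W_{t,i}\,y_{t,i}$, where
\[
y_{t,i}=\log\frac{\tilde p_{t,i}}{g_{t,i}}+X_{t,i},\qquad X_{t,i}=\frac{\hat\ell_{t,i}-\ell_{t,i}}{W_{t,i}}.
\]
Let $i$ be available throughout $[t_1,t_2]$. Since $\tilde p_{t,i}\le g_{t+1,i}$ for $t_1\le t<t_2$, the logarithms sum over this interval to at most $\log(\tilde p_{t_2,i}/g_{t_1,i})\le\log(kT^2)$.

For $X_{t,i}$, we use the implicit exploration argument of \cite{Neu15}. Put $u=\ell_{t,i}/(W_{t,i}p_{t,i})$. If $i_t=i$, then $\hat\ell_{t,i}/W_{t,i}\le u/(1+u)\le\log(1+u)$. So, conditionally on the past and on $\ell_t$, the expectation of $e^{X_{t,i}}$ is at most $(1+p_{t,i}u)e^{-p_{t,i}u}\le1$. It follows that $\E\exp(\sum_{t=t_1}^{t_2}X_{t,i})\le1$.

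Let $\Xi$ be the maximum of zero and of all these sums, over arms and intervals. The maximum is over at most $1+kT(T+1)/2\le(kT)^2$ quantities, so Jensen's inequality gives $\E\Xi\le2\log(kT)$. With $\Lambda=\log(kT^2)+\Xi$, we conclude that, simultaneously for all arms and intervals,
\begin{equation}\label{eq:interval}
\sum_{t=t_1}^{t_2}y_{t,i}\le\Lambda,\qquad\text{and}\qquad\E\Lambda\le4\log(kT).
\end{equation}

\noindent\textbf{Step 3: The rankings.} Let $[t_1,t_2]$ be a reign with leader $i$. For $x>0$, apply \eqref{eq:interval} to each maximal run of rounds in this reign with $W_{t,i}>x$. A run starts either at $t_1$ or when $W_{t,i}$ crosses $x$ upward. Hence
\[
\sum_{t=t_1}^{t_2}W_{t,i}\,y_{t,i}=\int_0^\infty\sum_{t\in[t_1,t_2]:\,W_{t,i}>x}y_{t,i}\ dx
\le\Lambda\Big(W_{t_1,i}+\sum_{t=t_1+1}^{t_2}(W_{t,i}-W_{t-1,i})_+\Big).
\]
Summing over the reigns and using Lemma~\ref{lem:weights}(b) and (c), we get
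\[
\max_\sigma\sum_t(\lambda_t-\ell_{t,\sigma(t)})\le3\Lambda\Psi(S).
\]
Take expectations, and add \eqref{eq:learner} and the idle rounds. The regret is at most $(10+18\log(kT))\Psi(S)$, which is at most $33\Psi(S)\log(kT)$ because $kT\ge2$.
\end{proof}

\begin{theorem}\label{thm:advup}
Suppose that each arm $i$ announces $d_i$ when it arrives. The algorithm that runs a separate copy of \lexp\ on each cell has regret at most $33\Phi\log(kT)$, on every interval schedule and against every adversary.
\end{theorem}

\begin{proof}
The announcements determine the cell of the current round and a departure order. The regret against the best ranking is at most the sum, over cells, of the regret against the best ranking for that cell. Cells are simple, so Lemma~\ref{lem:simple} applies to each.
\end{proof}

\subsection{Important Observations}

\begin{observation}\label{obs:nested}
There are interval schedules with $\Rs=O(\sqrt{kT})$ and $\Ra=\Omega(k\sqrt T/L^2)$.
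\end{observation}

\begin{proof}
Let $k$ be even and $T=2^hk/2$ with $2^h\ge k$. Let $k/2$ arms be always available, and let the lifetimes of the others be the $k/2$ blocks of scale $h$. These blocks are the cells, and each has $k/2+1$ arms. Thus $\Phi=\frac k2\sqrt{(k/2+1)2^h}\ge\frac k2\sqrt T$, while $\Psi\le\sqrt{kT}$.
\end{proof}

Regret of this size requires very unequal lifetimes.

\begin{observation}
Suppose that any two arms that are available together have lifetimes within a factor $\theta$ of each other in length. Then $\Phi\le\sqrt{12\theta kT}$.
\end{observation}

\begin{proof}
Arm $i$ appears in a cell of scale $h$ only if $|J_i|/(2\theta)<2^h\le|J_i|$, and it then meets at most $3|J_i|/2^h$ blocks of that scale. So it appears in at most $12\theta$ cells. Apply Cauchy--Schwarz to the at most $12\theta k$ loads $n_{C,i}$, whose sum is $T$.
\end{proof}

\section{Extensions: Unannounced Departures}\label{sec:ext}

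We now drop the announcements. Call an interval schedule \emph{first-in first-out} if $d_1\le\dots\le d_k$. This includes every BL-MAB schedule, and every platform that displays each item for the same length of time.

\begin{theorem}\label{thm:fifo}
There is an algorithm, knowing neither the schedule nor the horizon, whose adversarial regret on every first-in first-out schedule is at most $66\Psi\log(kT)$. In particular, these schedules satisfy $\Rs\le\Ra=O(\Rs\log(kT))$.
\end{theorem}

\begin{proof}
The numbering of the arms is a departure order. Run \lexp, and restart it as soon as an arm that arrived after the first round of the current segment is found to have left. Every segment is simple.

An arm meets at most two segments. Indeed, suppose that it is available in one segment. If the next segment ends with a restart, then an arm that arrived later has left, and so the given arm has left too. Combining optimal allocations of the segments therefore gives $\sum_S\Psi(S)\le2\Psi$. Lemma~\ref{lem:simple} gives the regret bound, and Theorem~\ref{thm:stolow} gives the comparison.
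\end{proof}

Some information about the order of departures is necessary. The construction below follows the lower bound of \cite{KNS10}.

\begin{observation}\label{obs:announce}
Let $T\ge k^2$, and consider the interval schedules in which all arms are present in round one. If the departure order is known, adversarial regret $O(\sqrt{kT}\log(kT))$ is achievable. If it is unknown, every algorithm has regret $\Omega(k\sqrt T)$ on one of these schedules.
\end{observation}

\begin{proof}
The set $[T]$ is simple, so Lemma~\ref{lem:simple} gives the first statement. For the second, fix an algorithm and split time into $\lfloor k/2\rfloor$ phases of nearly equal length. Having fixed the earlier phases, use Theorem~\ref{thm:stolow} to choose qualities for the remaining arms on which the algorithm has regret $\Omega(\sqrt T)$ in the current phase. This is possible because more than $k/2$ arms remain. Remove a best arm at the end of the phase. The ranking that starts with the removed arms, in order of removal, leads with a best arm in every phase.
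\end{proof}

\section{Additional Related Work}\label{sec:related}

Mortal bandits \cite{CKRU08} have arriving and expiring arms whose qualities are drawn from a common distribution, as in infinite-armed bandits \cite{BCZ97}. We make no assumption on the qualities. With full information, Mourtada and Maillard \cite{MM17} study a growing set of experts, and Shayestehmanesh, Azami and Mehta \cite{SAM19} study ranking regret when experts only leave. In the latter problem, knowing the departure order saves a logarithmic factor. Observation~\ref{obs:announce} shows that the saving is polynomial under bandit feedback. Gofer et al.\ \cite{GCGM13} consider a different kind of growth, in which a new expert inherits the history of an existing one.

For general adversarial sleeping problems, efficiently achieving low ranking regret is as hard as agnostic learning of disjunctions \cite{KS14}. Nguyen and Mehta \cite{NM24} obtain near-optimal bounds for a different criterion, the regret against one arm on the rounds in which it is available.

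Our algorithms build on several known ideas. Degenne and Perchet \cite{DP16} analyze an anytime version of \textsc{Moss} for a fixed set of arms, and Lattimore \cite{Lat15} gives each arm its own horizon in the \textsc{Moss} index. The split into under- and over-estimation in Theorem~\ref{thm:stoup} is as in \cite{BL13}. \lexp\ combines exponential weights with arm-dependent learning rates \cite{BDHN17,CLW21}, a floor on the weights in the spirit of \cite{HW98}, and implicit exploration \cite{Neu15}. An adversary that withdraws an advantage once the learner probes it appears in \cite{MZ21}. The ingredients added here are the virtual counts, the learning rates built from the arrival and departure orders, and the construction of hard instances from an arbitrary given schedule.

\section{Discussion and Future Work}\label{sec:disc}

We characterized the minimax regret of every schedule in which each arm arrives once and leaves at most once. With stochastic rewards it is of order $\Psi$, and knowing the future schedule is worth at most a constant factor. With adversarial rewards it is $\Phi$ up to logarithmic factors, and knowing the departure order can be worth a polynomial factor. For ballooning bandits, the two regrets agree up to one logarithm on every schedule.

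Several questions remain. Our adversarial bounds differ by a factor $O(L^2\log(kT))$, and our stochastic bounds differ by $O(\log k)$ when arms can return. Theorem~\ref{thm:advlow} uses an adversary that reacts to earlier pulls. For an oblivious adversary, our results settle first-in first-out schedules up to a logarithm, but in general they only place the minimax regret between $\Omega(\Psi)$ and $\widetilde O(\Phi)$. The two kinds of adversary are known to differ for switching regret \cite{MZ21,Zha26}. Finally, we assumed that the schedule does not depend on the learner's actions. It would be interesting to treat platforms on which the displayed content affects what is posted next.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{clm:balanced}]
Take an allocation that minimizes $\sum_in_i^2$. If $x_{t,i}>0$ and $n_j<n_i$ for some $j\in K(t)$, moving a little of round $t$ from $i$ to $j$ lowers this sum. So the allocation is balanced.

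In any balanced allocation $x$, the smallest load in $K(t)$ is that of an arm with $x_{t,i}>0$, so all loads are positive. Let $\phi'$ be the right derivative of the concave function $\phi$. For any other allocation $x'$ with loads $n_i'$,
\[
\sum_i\big(\phi(n_i')-\phi(n_i)\big)\le\sum_i\phi'(n_i)(n_i'-n_i)=\sum_t\sum_{i\in K(t)}\phi'(n_i)(x'_{t,i}-x_{t,i})\le0 .
\]
The last inequality holds because $\phi'$ is nonincreasing, so that $x_t$ is supported on arms that maximize $\phi'(n_i)$ over $K(t)$.
\end{proof}

\end{document}
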